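# Backtesting Worst-Case Shortfall Risk under Wasserstein Ambiguity: Elicitability, Degeneracy and the Role of the Expectile

Claude

*Autonomous unpublished manuscript*

## Abstract

Expectiles enter distributionally robust portfolio models because they are coherent and elicitable. Such a model reports a worst-case value, however, and that value need not be elicitable. We determine how many real forecasts are needed to elicit it over a $p$-Wasserstein ball with unrestricted support. The classification covers every shortfall risk measure whose loss function is convex, is not affine, and has slopes bounded away from zero and infinity. Reference laws have densities and forecasts must be identifiable, but no continuity or smoothness is imposed on scores.

For $p\in\{1,\infty\}$ one forecast suffices. For $1<p<\infty$ there is an explicit, possibly infinite, critical radius. At or above it exactly two forecasts are needed. Below it no finite number suffices, although two moment equations always identify the risk. The critical radius vanishes exactly when the loss function has two affine pieces, as that of the expectile does. For such functions we obtain a Rockafellar–Uryasev-type formula and an explicit score. Finally, for $1<p<\infty$ and a nonlinear, convex, strictly increasing, piecewise affine position, the worst-case expectile at any level above one half needs infinitely many forecasts. On smooth, positive, rapidly decreasing densities, worst-case CVaR needs at most three.

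**Keywords:** Expectile risk measure; Shortfall risk; Elicitation complexity; Distributionally robust optimization; Wasserstein metric

## 1. Introduction

A functional is elicitable if it uniquely minimizes an expected score. This property allows forecasts to be ranked on realized losses (Gneiting, 2011), and it allows the conditional risks of a multi-period model to be estimated by regression. Elicitable convex risk measures are, in essence, the shortfall risk measures of Föllmer and Schied (2002); see Weber (2006), Bellini and Bignozzi (2015) and Delbaen et al. (2016). The coherent ones are the expectiles (Ziegel, 2016). Conditional Value-at-Risk (CVaR) becomes elicitable when a quantile is reported with it (Fissler and Ziegel, 2016). Frongillo and Kash (2021) study the least number of forecasts required, called the elicitation complexity.

Distributionally robust optimization replaces a risk measure by its largest value near a reference law. For Wasserstein balls this value is accessible through duality (Mohajerin Esfahani and Kuhn, 2018; Blanchet and Murthy, 2019). Bartl et al. (2020) apply the duality to shortfall risk, and Hu et al. (2024) treat the worst-case expectile through its Kusuoka representation. Yadav and Mehra (2026) build a multi-period portfolio model on the worst-case expectile over a $1$-Wasserstein ball. They characterize it as the root of a worst-case expectation, and they motivate the choice of the expectile over CVaR by elicitability.

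That motivation concerns the nominal risk measure. The number computed by the model is the worst-case value, a different functional of the reference law. We ask whether this functional can be elicited, either alone or together with finitely many auxiliary forecasts. The question differs from that of Miao and Pesenti (2024), who minimize a worst-case expected score.

The Bayes-risk bounds of Frongillo and Kash (2021) do not settle it. Worst-case shortfall risk is the root of a minimum of expectations, rather than such a minimum itself. Counting identification equations does not help either, since two always suffice. Fissler and Hoga (2024) show that certain identifiable vectors are not elicitable, which leaves room for longer vectors. The closest lower bound is due to Jia (2026), who proves without regularity assumptions that the $n$th central moment needs $n$ forecasts although two equations identify it. We start from the convex geometry of that paper and add two second-order arguments, which produce an infinite gap for a single risk measure.

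**Contributions.** The first two results concern convex, non-affine loss functions with slopes bounded away from zero and infinity.

1. We classify the elicitation complexity of worst-case shortfall risk, on laws with densities, for every Wasserstein order and every positive radius (Theorem 2). Its only values are $1$, $2$ and $\infty$. For $1<p<\infty$ it is finite at all radii exactly when the loss function has two affine pieces. This singles out the shape of the expectile loss without assuming coherence.

2. For two-piece loss functions and $1<p<\infty$, we derive a minimization formula and a strictly consistent score for the worst-case value together with one exceedance probability (Theorem 1).

3. For $1\le p<\infty$, we determine which law-invariant coherent risk measures that are finite on $L^p$ have an elicitable worst case (Proposition 5). Apart from the mean, the only case is the expectile with $p=1$, the combination chosen by Yadav and Mehra (2026).

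4. For $1<p<\infty$, we show that a single kink in a convex, strictly increasing, piecewise affine position reverses the advantage of the expectile over CVaR (Theorem 3).

Section 2 sets up the problem and Section 3 constructs the score. Section 4 gives the classification, Section 5 derives its consequences for portfolio models, and Section 6 concludes. All proofs are in Appendix A.

## 2. Model construction

### 2.1 Notations and definitions

Let $L$ denote an integrable loss with law $F$.

**Definition 1 (Shortfall risk; Föllmer and Schied, 2002).** A convex function $\ell:\mathbb R\to\mathbb R$ is *admissible* if its extreme slopes $\alpha=\inf\ell'$ and $\beta=\sup\ell'$ satisfy $0<\alpha<\beta<\infty$. The shortfall risk $\mathrm{SR}_\ell(F)$ is the unique root $q$ of
$$\mathbb E_F\,\ell(L-q)=0. \tag{1}$$
We call a function *two-piece* if it is the maximum of two affine functions.

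Admissibility makes $\mathrm{SR}_\ell$ Lipschitz in the $1$-Wasserstein distance, with constant at most $\beta/\alpha$. The expectile $e_\tau$, $\tau\in(\frac12,1)$, corresponds to $\ell(y)=y+\kappa y^+$ with $\kappa=(2\tau-1)/(1-\tau)$.

**Definition 2 (Elicitation complexity; Frongillo and Kash, 2021).** Let $R$ be a functional on a class $\mathcal P$ of laws. A *$k$-dimensional elicitation* of $R$ consists of a report $\Gamma:\mathcal P\to\mathcal A\subseteq\mathbb R^k$, a real score $S(\gamma,y)$ and an $\mathbb R^k$-valued identification function $V(\gamma,y)$. Both are integrable in $y$ under every $F\in\mathcal P$, and:

- (a) $\Gamma(F)$ is the unique minimizer of $\gamma\mapsto\mathbb E_FS(\gamma,L)$ on $\mathcal A$;
- (b) $\Gamma(F)$ is the unique zero of $\gamma\mapsto\mathbb E_FV(\gamma,L)$ on $\mathcal A$;
- (c) $R$ is a function of $\Gamma$.

The least such $k$ is $\operatorname{elic}(R)$. If there is none, $\operatorname{elic}(R)=\infty$.

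Condition (b) prevents a whole distribution from being encoded in one number. No continuity is required of $\Gamma$, $S$, $V$ or the function in (c).

Let $\mathcal S$ be the class of strictly positive Schwartz densities. Unless stated otherwise, $\mathcal P$ is any class of integrable laws with densities such that $\mathcal S\subseteq\mathcal P$.

### 2.2 Wasserstein ambiguity and the envelope equations

For $p\in[1,\infty]$ and $\varepsilon>0$, the worst-case shortfall risk is
$$R(F)=\sup\{\mathrm{SR}_\ell(F'):W_p(F,F')\le\varepsilon\}. \tag{2}$$
The ball carries no support or mean constraint.

For $1<p<\infty$, let $p'=p/(p-1)$ and $H(s)=s^{p'}/p'$. With $\ell^*$ the convex conjugate of $\ell$, define for $t>0$
$$u(t,y)=\max_{s\in[\alpha,\beta]}\{sy-\ell^*(s)+tH(s)\},\qquad v(t,y)=\frac{\varepsilon^pt^{1-p}}{p}+u(t,y). \tag{3}$$
The variable $t$ parametrizes the multiplier of the transport constraint. Subscripts on $u$ and $v$ denote partial derivatives.

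**Lemma 1 (Envelope equations).** *Let $\ell$ be admissible, let $1<p<\infty$, and put $I_\varepsilon=(\varepsilon\beta^{1-p'},\varepsilon\alpha^{1-p'})$.*

*(i) For $F\in\mathcal P$, the value $R(F)$ is the root of the strictly decreasing function $q\mapsto\min_t\mathbb E_Fv(t,L-q)$. For each $q$ the minimizer is unique and lies in $\overline{I_\varepsilon}$. If $t(F)$ is the minimizer at the root, then $\pi(F)=(R(F),t(F))$ is the unique solution of*
$$\mathbb E_Fv(t,L-q)=0,\qquad \mathbb E_Fv_t(t,L-q)=0. \tag{4}$$

*(ii) Every point of $\mathbb R\times I_\varepsilon$ equals $\pi(F)$ for some $F\in\mathcal S$.*

*(iii) The level sets of $R$ on $\mathcal S$ are not convex, so $R$ alone is not elicitable.*

Part (i) is a version of the formula of Bartl et al. (2020) and of the envelope theorem of Yadav and Mehra (2026). It shows that two equations always identify $R$.

## 3. Equivalent reformulation and score design

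Multiplying $\ell$ by a positive constant leaves $R$ unchanged, and translating its argument translates $R$. An admissible two-piece function may therefore be taken to be
$$\ell(y)=y+\kappa y^++c,\qquad\kappa>0,\quad c\in\mathbb R.$$
The case $c=0$ is the expectile. For $\theta\in[0,1]$ and $m\in\mathbb R$, put
$$\begin{aligned}
N(\theta)&=\bigl(1-\theta+\theta(1+\kappa)^{p'}\bigr)^{1/p'},\\
D(\theta)&=\varepsilon\Bigl[\frac{1+\kappa\theta}{\kappa}N'(\theta)-N(\theta)\Bigr],\qquad
Y(m)=\max_{\theta\in[0,1]}\frac{m+\varepsilon N(\theta)}{1+\kappa\theta}.
\end{aligned}\tag{5}$$

**Theorem 1 (Minimization formula and score).** *Let $\ell(y)=y+\kappa y^++c$ with $\kappa>0$, and let $1<p<\infty$ and $\varepsilon>0$. For every integrable law $F$,*
$$R(F)=\min_{z\in\mathbb R}\bigl\{z+Y\bigl(\mathbb E_F\ell(L-z)\bigr)\bigr\}. \tag{6}$$
*Let $K=pp'(1+\kappa)/\varepsilon$. For $(q,\theta)\in\mathbb R\times[0,1]$, put $z=q-\varepsilon N'(\theta)/\kappa$ and*
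$$S(q,\theta;y)=e^{-Kq}\Bigl[K\,\frac{\ell(y-z)-D(\theta)}{1+\kappa\theta}-1\Bigr]. \tag{7}$$
*Then $\mathbb E_FS(q,\theta;L)$ has a unique minimizer, whose first coordinate is $R(F)$. The minimum equals $-e^{-KR(F)}$. If $F$ has no atoms, the minimizer is the unique zero of the expectation of*
$$\bigl(\ell(L-z)-D(\theta),\ \mathbf 1_{\{L>z\}}-\theta\bigr).$$

**Remark 1 (Relation to the Rockafellar–Uryasev representation).** Formula (6) is a minimization counterpart of the supremum form used by Hu et al. (2024). The function $Y$ is convex and nondecreasing jointly in $(m,\varepsilon)$. Hence (6) is jointly convex in $z$ and a portfolio $x$ when $L=-\xi^\top x$ and $\varepsilon=\rho\|x\|_*$. By (7), an increasing transform of the worst-case expectile is a minimum of expectations, as CVaR is in Rockafellar and Uryasev (2000).

## 4. Classification of the elicitation complexity

### 4.1 The critical radius

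For a finite convex function $f$ on $[\alpha,\beta]$, let $\operatorname{gap}_f(s)$ be the height of its chord over $[\alpha,\beta]$ above $f(s)$. For $1<p<\infty$, define
$$t^{\rm crit}=\sup_{\alpha<s<\beta}\frac{\operatorname{gap}_{\ell^*}(s)}{\operatorname{gap}_H(s)},\qquad \varepsilon^{\rm crit}=\beta^{p'-1}\,t^{\rm crit}. \tag{8}$$
Both are set to $\infty$ if $\ell^*(\alpha)$ or $\ell^*(\beta)$ is infinite.

**Proposition 1 (Degeneracy threshold).** *Let $\ell$ be admissible and let $1<p<\infty$.*

*(i) The function $u(t,\cdot)$ is two-piece if and only if $t\ge t^{\rm crit}$.*

*(ii) If $\varepsilon\ge\varepsilon^{\rm crit}$, then $R$ is unchanged on $\mathcal P$ when $\ell$ is replaced by the maximum of its two asymptotes.*

*(iii) The radius $\varepsilon^{\rm crit}$ is zero if and only if $\ell$ is two-piece. It is finite if and only if $\ell$ is affine near $-\infty$ and near $+\infty$.*

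**Theorem 2 (Classification).** *Let $\ell$ be admissible and $\varepsilon>0$. Let $\mathcal P\supseteq\mathcal S$ be a class of integrable laws with densities. Then*
$$\operatorname{elic}(R)=\begin{cases}1,&p\in\{1,\infty\},\\[2pt] 2,&1<p<\infty\ \text{ and }\ \varepsilon\ge\varepsilon^{\rm crit},\\[2pt] \infty,&1<p<\infty\ \text{ and }\ \varepsilon<\varepsilon^{\rm crit}.\end{cases}$$

Thus, for $1<p<\infty$, a finite elicitation exists only if $\ell$ is two-piece or if the ambiguity is large enough to erase everything except its asymptotes. For the smooth loss function $y+\log(1+e^y)$, the complexity is infinite at every radius.

The rest of this section contains the steps that prove the third case. Throughout, $\ell$ is admissible and $1<p<\infty$.

### 4.2 Regularity of the envelope

Write $\partial=\partial_y$. For fixed $t$, the slope $w=\partial u(t,\cdot)$ is nondecreasing, with limits $\alpha$ and $\beta$. Its one-sided values are the smallest and largest maximizers in (3). Let $\mu=\partial w$, a finite positive measure, and put
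$$\sigma(y)=\int_0^1H'\bigl(rw(y+)+(1-r)w(y-)\bigr)\,dr.$$
Then
$$u_t=H(w),\qquad u_{ty}=\sigma\mu,\qquad\text{and we set}\qquad u_{tt}:=\sigma^2\mu. \tag{9}$$
Formula (3) is the Hopf formula for a Hamilton–Jacobi equation. Up to sign, $\sigma$ is the speed of its characteristics and shocks.

A map is *strictly differentiable* at a point if its difference from an affine map has Lipschitz constant tending to zero on shrinking neighborhoods of that point.

**Lemma 2 (Second derivatives).** *There is a dense set $\mathcal C\subseteq(0,\infty)$ at whose points $t\mapsto u_{tt}(t,\cdot)$ is vaguely continuous. For every Schwartz function $\varphi$, the map $(q,t)\mapsto\int v(t,y-q)\varphi(y)\,dy$ is $C^1$. Its $t$-derivative is locally Lipschitz, and is strictly differentiable whenever $t\in\mathcal C$, with derivatives computed from (9).*

### 4.3 Local geometry of an elicitation

Suppose that $(\Gamma,S,V)$ is a $k$-dimensional elicitation of $R$. Let $\mathcal V$ be the span of some $F_1\in\mathcal S$ and finitely many functions in $C_c^\infty(\mathbb R)$. Let $\Omega\subset\mathcal V$ be an open ball of strictly positive functions, and extend $\Gamma$ and $\pi$ to $\Omega$ by normalizing the mass.

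Write $\mathbf v(q,t)\in\mathcal V^*$ for integration against $v(t,\cdot-q)$. Since $v$ is unbounded and $v_t$ is bounded and nonconstant, we may and do choose $\mathcal V$ and $\Omega$ so that $\mathbf v$ and $\mathbf v_t$ are linearly independent on $\pi(\Omega)$. For $F\in\Omega$, define
$$G(F)=-\min_\gamma\langle S(\gamma,\cdot),F\rangle,\qquad T(F)=\{\varphi\in\mathcal V:\langle V(\Gamma(F),\cdot),\varphi\rangle=0\}.$$
Put $M(F)=T(F)^\perp\subseteq\mathcal V^*$, so that $\dim M(F)\le k$. We call $\Omega\cap T(F)$ the *leaf* of $F$. It consists of the points with the same report as $F$.

**Lemma 3 (Leaves).** *(i) The function $G$ is convex. It is affine on a segment exactly when the segment lies in a leaf, and its subdifferential is constant on each leaf.*

*(ii) The set on which $\dim M(F)$ is maximal is open, and $T$ is continuous on it.*

*(iii) The map $\pi$ is locally Lipschitz, and $\mathbf v(\pi(F)),\mathbf v_t(\pi(F))\in M(F)$. In particular, $k\ge2$.*

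Parts (i) and (ii) are Lemmas 5 and 6 of Jia (2026). The next two lemmas force further elements into $M(F)$. In both, $\dim M$ is assumed constant on $\Omega$.

**Lemma 4 (Bracket condition).** *If $F_0\in\Omega$ and $\mathbf v_t$ is strictly differentiable at $\pi(F_0)$, then there are $(a,b)\ne(0,0)$ and $c$ such that, at $\pi(F_0)$,*
$$a\,\mathbf v_{tq}+b\,\mathbf v_{tt}+c\,\mathbf v_q\in M(F_0).$$

**Lemma 5 (Differentiation along a slice).** *Let $F_0\in\Omega$ and $\pi(F_0)=(q_0,t_0)$. Let $E(q)\subseteq\mathcal V^*$ be a smooth family of subspaces containing $\mathbf v,\mathbf v_t,\mathbf v_q,\mathbf v_{tq}$ at $(q,t_0)$. Suppose that $\dim\bigl(M(F)\cap E(R(F))\bigr)$ is constant for $F$ near $F_0$ with $t(F)=t_0$. If $e(q)\in E(q)$ is smooth and $e(q_0)\in M(F_0)$, then*
$$e'(q_0)\in M(F_0)+E(q_0).$$

For smooth scores, conditions of this kind come from the symmetry of the Hessian in Osband's principle (Osband, 1985; Fissler and Ziegel, 2016). Here the necessary regularity is deduced from convexity.

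### 4.4 A differential identity and its rigidity

For $j\ge-1$, define the space of distributions
$$\mathcal E_j(t)=\operatorname{span}\bigl\{1;\ \partial^iu\ (0\le i\le j+2);\ \partial^iu_t\ (0\le i\le j+1);\ \partial^iu_{tt}\ (0\le i\le j)\bigr\}.$$
We consider identities of the form
$$\partial^k(a\,u_{ty}+b\,u_{tt})\in\mathcal E_{k-1}(t),\qquad(a,b)\ne(0,0), \tag{10}$$
whose coefficients may depend arbitrarily on $t$.

**Proposition 2 (Necessary identity).** *If $R$ has a $k$-dimensional elicitation, then every nonempty open interval $I\subseteq I_\varepsilon$ contains a nonempty open interval $I'$ such that (10) holds for all $t\in I'\cap\mathcal C$.*

**Proposition 3 (Rigidity).** *Let $k\ge1$. If (10) holds for all $t$ in a dense subset $\mathcal D$ of an open interval of $(0,\infty)$, then $u(t,\cdot)$ is two-piece for every $t\in\mathcal D$.*

If $\varepsilon<\varepsilon^{\rm crit}$, part of $I_\varepsilon$ lies below $t^{\rm crit}$. Propositions 1–3 then exclude every finite $k$.

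## 5. Structural properties

Consider a portfolio $x\ne0$ with loss $L_x=-\xi^\top x$, where $\xi\in\mathbb R^n$ is the return vector. Let the ambiguity set be the $p$-Wasserstein ball of radius $\rho>0$ on $\mathbb R^n$ for a ground norm $\|\cdot\|$.

**Proposition 4 (Role of the ground metric).** *Let $\ell$ be admissible. On the class of all integrable laws on $\mathbb R^n$ with densities, the worst-case shortfall risk of $L_x$ has the complexity given by Theorem 2 with $\varepsilon=\rho\|x\|_*$. This holds even when scores and identification functions may use the whole return vector.*

For example, take $p=2$ and $\ell(y)=y+y^++(y-d)^+$ with $d>0$. Then (8) gives $\varepsilon^{\rm crit}=3d$. Let $d=0.001$ and $\rho=0.005$, and consider fully invested long-only portfolios. Under the $\ell_\infty$ ground metric all of them have complexity two. Under the $\ell_1$ ground metric the complexity is two if some weight is at least $0.6$, and infinite otherwise.

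The next result does not assume that the nominal risk measure is elicitable.

**Proposition 5 (Coherent risk measures with an elicitable worst case).** *Let $1\le p<\infty$ and $\varepsilon>0$. Let $\varrho$ be a real-valued, law-invariant coherent risk measure on $L^p$ of an atomless probability space. Its worst case over the $W_p$-ball of radius $\varepsilon$ is elicitable on the laws with finite $p$th moment if and only if $\varrho$ is the mean, or $p=1$ and $\varrho$ is an expectile.*

We finally consider a loss $h(X)$, with the ambiguity placed on a scalar risk factor $X$. An example is $h(X)=X+X^+$, the loss on a short asset position combined with a written call.

**Theorem 3 (Reversal for nonlinear positions).** *Let $1<p<\infty$, $\varepsilon>0$ and $\tau\in(\frac12,1)$. Let $h$ be convex and piecewise affine, with finitely many pieces, positive slopes and at least one kink. On $\mathcal S$, the functional*
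$$F\mapsto\sup_{W_p(F,F')\le\varepsilon}e_\tau^{F'}(h(X))$$
*has infinite elicitation complexity. The corresponding worst-case CVaR, at any level in $(0,1)$, has complexity at most three.*

**Remark 2 (Nested models).** Suppose that each stage of a nested expectile model places a $W_p$-ball, $1<p<\infty$, on the conditional law of the scalar cost-to-go. Applying (7) conditionally makes each stage a regression with two outputs. If the ball is placed on the risk factor and the cost-to-go has the form in Theorem 3, no finite number of outputs suffices in the sense of Definition 2.

## 6. Conclusions

For admissible loss functions, Wasserstein robustification preserves elicitability at the orders $1$ and $\infty$. At every intermediate order it either costs exactly one additional forecast or rules out finite elicitation altogether. Two-piece loss functions are the only ones for which the cost is finite at all radii. This supports the use of expectiles for linear portfolios, while Theorem 3 limits that support for nonlinear positions.

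The classification assumes unrestricted support, scores based on one observation and exact elicitation. The slope condition cannot simply be removed. For $\ell(y)=(y^+)^p-1$ and $\varepsilon<1$, the worst case is again a shortfall risk measure, by a regularization identity of Wu et al. (2022). Loss functions with vanishing or unbounded slope, and balls with support or mean constraints, remain to be classified.

## Appendix A. Proofs

### A.1 Proofs of results in Sections 2 and 3

#### A.1.1 Lemma 1

*(i) Duality.* Each function $q\mapsto\mathbb E_{F'}\ell(L-q)$ has slopes in $[-\beta,-\alpha]$. The same holds for their supremum over the ball, whose root is therefore the supremum $R(F)$ of their roots. Wasserstein duality (Blanchet and Murthy, 2019, Theorem 1) gives
$$\sup_{W_p(F,F')\le\varepsilon}\mathbb E_{F'}\ell(L-q)=\inf_{\lambda\ge0}\Bigl\{\lambda\varepsilon^p+\mathbb E_F\sup_d\bigl[\ell(L+d-q)-\lambda|d|^p\bigr]\Bigr\}.$$
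The value at $\lambda=0$ is infinite. For $\lambda=t^{1-p}/p$ and $s>0$ we have $\sup_d(sd-\lambda|d|^p)=tH(s)$. The right-hand side is therefore $\inf_t\mathbb E_Fv(t,L-q)$.

This function of $t$ is strictly convex. The maximizer in (3) is unique for all but countably many $y$, and $F$ has a density. The function is thus differentiable, with derivative
$$\mathbb E_FH(w(t,L-q))-(\varepsilon/t)^p/p'.$$
Since $\alpha\le w\le\beta$, the derivative has a zero, and this zero lies in $\overline{I_\varepsilon}$.

*(ii) Attainment.* Fix $(q,t)\in\mathbb R\times I_\varepsilon$. The function $v(t,\cdot)$ is unbounded above and below. The function $v_t(t,\cdot)$ is bounded, with limits of opposite signs at $\pm\infty$. Hence no nontrivial linear combination of the two is nonnegative almost everywhere. It follows that the convex cone
$$\bigl\{\bigl(\langle v(t,\cdot-q),\varphi\rangle,\langle v_t(t,\cdot-q),\varphi\rangle\bigr):0\le\varphi\in C_c^\infty\bigr\}$$
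lies in no closed half-plane, and so equals $\mathbb R^2$. Adding a suitable $\varphi$ to a Gaussian density and normalizing gives (4).

*(iii) Level sets.* Take $F,F'\in\mathcal S$ with $R(F)=R(F')=q$ and $t(F)\ne t(F')$. The two functions $t\mapsto\mathbb Ev(t,L-q)$ are nonnegative and vanish at different points. Their average has a positive minimum, so $R((F+F')/2)>q$. $\square$

#### A.1.2 Proof of Theorem 1

Write $m_F(z)=\mathbb E_F\ell(L-z)$. This is a convex, strictly decreasing bijection of $\mathbb R$.

*(i) The function $Y$.* Let $\beta=1+\kappa$ and $g=\beta^{p'}-1$, so that $g>\kappa\beta^{p'-1}$. Then
$$-N''(\theta)=\frac{g^2}{pp'}(1+g\theta)^{1/p'-2}\ge\frac{g^2\beta^{1-2p'}}{pp'}>\frac{\kappa^2}{pp'\beta}.$$
In particular, $D'(\theta)=\varepsilon N''(\theta)(1+\kappa\theta)/\kappa<0$.

The ratio in (5) has $\theta$-derivative $\kappa(D(\theta)-m)/(1+\kappa\theta)^2$. Its maximizer $\theta(m)$ is therefore $D^{-1}(m)$ on $[D(1),D(0)]$, continued as a constant on either side. Consequently $Y$ is $C^1$ and increasing, it is strictly convex on $[D(1),D(0)]$, and
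$$Y'(m)=\frac1{1+\kappa\theta(m)},\qquad Y(D(\theta))=\frac{\varepsilon N'(\theta)}{\kappa}.$$
Inside that interval $Y''/(Y')^2=-\kappa/D'<K$, and outside it $Y''=0$. Hence $\psi=-e^{-KY}$ is strictly concave on $\mathbb R$.

*(ii) The upper bound in (6).* Let $\|\Delta\|_p\le\varepsilon$ and $q=z+Y(m_F(z))$. Put $A=\{L+\Delta>q\}$, $\theta=\mathbb P(A)$ and $Z=1+\kappa\mathbf 1_A$, so that $\|Z\|_{p'}=N(\theta)$. Hölder's inequality gives
$$\mathbb E\ell(L+\Delta-q)=c+\mathbb E[Z(L+\Delta-q)]\le m_F(z)+\varepsilon N(\theta)+(z-q)(1+\kappa\theta)\le0.$$
Thus $R(F)\le z+Y(m_F(z))$ for every $z$.

*(iii) Attainment.* The function $z(\theta)=m_F^{-1}(D(\theta))$ is continuous and strictly increasing. Let $\theta_*=\inf\{\theta\in[0,1]:\mathbb P(L>z(\theta))\le\theta\}$ and $z_*=z(\theta_*)$. Then
$$m_F(z_*)=D(\theta_*),\qquad\mathbb P(L>z_*)\le\theta_*\le\mathbb P(L\ge z_*). \tag{A.1}$$
Take any pair satisfying (A.1). Enlarging the probability space if necessary, choose an event $A$ of probability $\theta_*$ with $\{L>z_*\}\subseteq A\subseteq\{L\ge z_*\}$. Let $Z=1+\kappa\mathbf 1_A$ and $\Delta=\varepsilon(Z/N(\theta_*))^{p'-1}$. Then $\|\Delta\|_p=\varepsilon$, and at $q=z_*+Y(m_F(z_*))$,
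$$\mathbb E\ell(L+\Delta-q)\ge c+\mathbb E[Z(L+\Delta-q)]=0.$$
This proves (6) and shows that $z_*$ is a minimizer.

*(iv) The score.* Put $m=D(\theta)$, so that $q=z+Y(m)$. By concavity of $\psi$ and by (6),
$$\mathbb E_FS(q,\theta;L)=e^{-Kz}\bigl[\psi(m)+\psi'(m)(m_F(z)-m)\bigr]\ge e^{-Kz}\psi(m_F(z))\ge-e^{-KR(F)}.$$
Equality holds exactly when $m_F(z)=D(\theta)$ and $z$ minimizes (6). The objective in (6) is strictly convex on $m_F^{-1}([D(1),D(0)])$, so there is exactly one such pair. It satisfies $q=R(F)$, and by (iii) it is the unique solution of (A.1). For atomless $F$, (A.1) is the stated system of identification equations. $\square$

### A.2 Proofs of results in Section 4

#### A.2.1 Proposition 1

If $u(t,\cdot)$ is two-piece, then $\alpha$ and $\beta$ are both maximizers in (3) at its kink. Hence $\ell^*$ is finite at both, and $\ell^*-tH$ lies above its chord. This says that $t\ge t^{\rm crit}$.

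Conversely, if $t\ge t^{\rm crit}$, the maximum in (3) is always attained at an endpoint. Then $u(t,\cdot)$ is two-piece and coincides with the envelope of $\max\{\alpha y-\ell^*(\alpha),\beta y-\ell^*(\beta)\}$. This proves (i). If $\varepsilon\ge\varepsilon^{\rm crit}$, the coincidence holds for all $t\in\overline{I_\varepsilon}$, and Lemma 1(i) gives (ii).

For (iii), $t^{\rm crit}=0$ means that $\ell^*$ is affine on $[\alpha,\beta]$. Moreover, $\operatorname{gap}_H(s)$ is comparable to $(s-\alpha)(\beta-s)$. Hence $t^{\rm crit}<\infty$ exactly when $\ell^*$ has a subgradient at both endpoints, that is, when $\ell$ attains both extreme slopes. $\square$

#### A.2.2 Lemma 2

The function $u$ is jointly convex, with gradient $(H(w),w)$ almost everywhere. Thus $w$ is locally of bounded variation in $(t,y)$, and $D_tw=D_yH(w)$. Vol'pert's chain rule gives $DH(w)=\tilde\sigma\,Dw$ for a bounded Borel function $\tilde\sigma$ (Ambrosio et al., 2000, Section 3.10). Comparing $y$-components shows that $\tilde\sigma=\sigma$ almost everywhere for $D_yw=dt\otimes\mu$. Therefore
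$$D_tH(w)=\tilde\sigma D_tw=\tilde\sigma D_yH(w)=dt\otimes\sigma^2\mu.$$
For a Schwartz function $\varphi$, the map $t\mapsto\langle u_t,\varphi\rangle$ is continuous by dominated convergence. It is thus a primitive of $\langle\sigma^2\mu,\varphi\rangle$. The measures $\mu$, $\sigma\mu$ and $\sigma^2\mu$ have uniformly bounded mass, and derivatives in $q$ may be placed on $\varphi$. This gives the $C^1$ and Lipschitz claims.

The measures $\mu=\partial w$ and $\sigma\mu=\partial H(w)$ are vaguely continuous in $t$. For $0\le\varphi\in C_c$, the function
$$t\mapsto\langle\sigma^2\mu,\varphi\rangle=\sup_{g\in C_c}\langle(2g\sigma-g^2)\mu,\varphi\rangle$$
is therefore lower semicontinuous, and so is continuous on a residual set. Intersecting these sets over a countable dense family of $\varphi$ gives $\mathcal C$.

For $t\in\mathcal C$, the mass bound makes $\langle u_{tt}(t,\cdot-q),\varphi\rangle$ jointly continuous at $(q,t)$. The mixed derivative is continuous everywhere. Strict differentiability follows by integrating along the coordinate directions. $\square$

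#### A.2.3 Lemma 3

*(i)* The function $G$ is a maximum of linear functions and is linear on each leaf. If it is affine on a segment, the report at the midpoint is optimal at both ends. By uniqueness the ends share that report.

If $\lambda\in\partial G(F)$, then $G-\lambda$ is affine on the leaf and minimal at its relative interior point $F$. It is therefore constant on the leaf, and $\lambda$ is a subgradient throughout the leaf.

*(ii)* Suppose that $F_n\to F$ and $T(F_n)\to T_\infty$. By continuity $G$ is affine on $\Omega\cap(F+T_\infty)$, so $T_\infty\subseteq T(F)$ by (i). Thus $\dim T$ is upper semicontinuous, and $T$ is continuous where its dimension is minimal.

*(iii)* The function $\langle\mathbf v(q,t),F\rangle$ is linear in $F$ and decreases in $q$ at rate at least $\alpha\int F$. Its $t$-derivative is locally Lipschitz in $(q,F)$ and increases in $t$ at a rate locally bounded below by a positive constant. By Lemma 1(i), first $R$ and then $t$ are locally Lipschitz.

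Let $\pi(F)=(q,t)$. Every $F'$ in the leaf of $F$ has $R(F')=q$, so $\langle\mathbf v(q,t),F'\rangle\ge0$. Equality holds at the relative interior point $F$, hence on the whole leaf. Thus $t$ is the minimizer for every such $F'$, which gives $\langle\mathbf v_t(q,t),F'\rangle=0$. The leaf spans $T(F)$, and the claim follows. $\square$

#### A.2.4 Lemma 4

*(i) Dual coordinates.* We use the coordinates of Jia (2026, Lemma 7), and show in addition that the leaf directions have bounded variation in them.

Let $Z$ be a complement of $T(F_0)$. Shrink $\Omega$ around $F_0$ so that $Z$ is a complement of every $T(F)$. Let $B\subset Z$ be a small open ball centered at $0$. For small $\varphi\in\mathcal V$, the function
$$g_\varphi(z)=G(F_0+\varphi+z),\qquad z\in2\overline B,$$
is strictly convex by Lemma 3(i). Its conjugate $g_\varphi^*$ is therefore a $C^1$ convex function on $Z^*$.

Put $z(\zeta)=\nabla g_0^*(\zeta)$ and $U=z^{-1}(B)$. The set $U$ is open and is mapped onto $B$. For $\zeta\in U$, let $F(\zeta)=F_0+z(\zeta)$, and let $A(\zeta)$ be the projection onto $Z$ along $T(F(\zeta))$.

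By the Hahn–Banach theorem, $\zeta$ extends to a subgradient of $G$ at $F(\zeta)$. The extension is also a subgradient at $F(\zeta)+\varphi-A(\zeta)\varphi$, which lies in the same leaf. Hence, for small $\varphi$,
$$A(\zeta)\varphi=\nabla g_0^*(\zeta)-\nabla g_\varphi^*(\zeta),\qquad\zeta\in U. \tag{A.2}$$
Gradients of convex functions are locally of bounded variation. Thus $z$, $A$ and $(q,t)=\pi(F(\zeta))$ are continuous $BV_{\rm loc}$ functions, and each $D(A\varphi)$ is a symmetric matrix of measures. Continuous $BV$ functions have no jump part, so they obey the ordinary product rule and $C^1$ chain rule (Ambrosio et al., 2000, Theorem 3.96).

*(ii) The bracket.* Put $e_1=\mathbf v(q,t)$ and $e_2=\mathbf v_t(q,t)$, as functions of $\zeta$. Their restrictions $\bar e_i\in Z^*$ are continuous vector fields on $U$. Write $\partial_i$ for the measure-valued derivative along $\bar e_i$.

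Since $e_i\in M(F(\zeta))$, we have $\langle e_i,\varphi\rangle=\langle\bar e_i,A\varphi\rangle$. Apply $\partial_1$ to this identity for $i=2$, apply $\partial_2$ to it for $i=1$, and subtract. The terms containing $D(A\varphi)$ cancel by symmetry, leaving
$$\langle\partial_1e_2-\partial_2e_1,\ \varphi-A\varphi\rangle=0\qquad\text{for all }\varphi\in\mathcal V. \tag{A.3}$$
Let $\pi_0=\pi(F_0)$. We have $\partial_2e_1=\mathbf v_q\,\partial_2q+\mathbf v_t\,\partial_2t$, and
$$\partial_1e_2=\mathbf v_{tq}(\pi_0)\,\partial_1q+\mathbf v_{tt}(\pi_0)\,\partial_1t+\nu,\qquad|\nu|\le\eta\,(|\partial_1q|+|\partial_1t|),$$
where $\eta\to0$ as $B$ shrinks. Indeed, the remainder of $\mathbf v_t$ after linearization at $\pi_0$ is $\eta$-Lipschitz. The bound holds for its mollifications by the chain rule. It passes to the weak limit because $\bar e_1$ is continuous.

Suppose that $\mathbf v_{tq},\mathbf v_{tt},\mathbf v_q$ at $\pi_0$ are linearly independent modulo $M(F_0)$. This independence is uniform under the small changes of $A$ and $\mathbf v_q$ on $U$. The term with $\mathbf v_t$ drops out of (A.3), so
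$$|\partial_1q|+|\partial_1t|+|\partial_2q|\le C\eta\,(|\partial_1q|+|\partial_1t|),$$
with $C$ independent of the small ball $B$. For $C\eta<1$ we obtain $\partial_1q=0$.

*(iii) Contradiction.* Differentiating $\langle\mathbf v(q,t),F(\zeta)\rangle=0$ and using $\langle\mathbf v_t,F(\zeta)\rangle=0$ gives
$$D^2g_0^*(\bar e_1,\cdot)=-\langle\mathbf v_q,F(\zeta)\rangle\,Dq,\qquad\text{where }\langle\mathbf v_q,F(\zeta)\rangle<0.$$
Thus $D^2g_0^*(\bar e_1,\bar e_1)=0$. The Hessian measure is positive semidefinite, so $D^2g_0^*(\bar e_1,\cdot)=0$, and $Dq=0$.

The set $U$ has countably many components. The continuous function $R$ therefore takes countably many values on $F_0+B$, and is constant there. But $\mathbf v(\pi_0)$ is a nonzero element of $M(F_0)$, so it is negative at some $F\in F_0+B$. Lemma 1(i) gives $R(F)<R(F_0)$ for that $F$, a contradiction.

Hence a nontrivial combination of the three functionals lies in $M(F_0)$. It has $(a,b)\ne(0,0)$, because $F_0\in T(F_0)$ and $\langle\mathbf v_q,F_0\rangle\ne0$. $\square$

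#### A.2.5 Lemma 5

*(i) Moving coordinates.* Let $X(q)\subset\mathcal V$ be the common kernel of $\mathbf v(q,t_0)$ and $\mathbf v_t(q,t_0)$. Then $E(q)^\perp\subseteq X(q)$. Every $F\in\Omega\cap X(q)$ has $\pi(F)=(q,t_0)$ and $T(F)\subseteq X(q)$.

Choose a smooth family of automorphisms $J(q)$ of $\mathcal V$, with $J(q_0)$ the identity, that carries $X(q_0)$ to $X(q)$ and $E(q_0)^\perp$ to $E(q)^\perp$. Write $J'=J'(q_0)$. For $\psi\in E(q_0)^\perp$, differentiating $\langle\mathbf v,J(q)\psi\rangle=\langle\mathbf v_t,J(q)\psi\rangle=0$ gives
$$J'\psi\in X(q_0). \tag{A.4}$$
Fix $\varphi\in T(F_0)\cap E(q_0)^\perp$. We must show that $\langle e'(q_0),\varphi\rangle=0$. Since $\langle e(q),J(q)\varphi\rangle=0$, this is equivalent to $\langle e(q_0),J'\varphi\rangle=0$.

Choose a complement $Q$ of $T(F_0)\cap E(q_0)^\perp$ in $E(q_0)^\perp$, and a complement $Z\supseteq Q$ of $T(F_0)$ in $X(q_0)$. For $F\in X(q)$ near $F_0$, the assumption of constant dimension gives
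$$E(q)^\perp=\bigl(T(F)\cap E(q)^\perp\bigr)\oplus J(q)Q.$$
So there is a unique $\psi(F)\in\varphi+Q$ with $J(q)\psi(F)\in T(F)$. By continuity of $T$, we have $\psi(F)\to\varphi$ as $F\to F_0$.

*(ii) A quantity independent of the tilt.* Fix $\lambda_0\in\partial G(F_0)$. For small $q-q_0$, $\eta$ and $\delta$, let
$$\Psi(q,\eta,\delta)=\min\bigl\{G(F)-\langle\lambda_0+\eta e(q),F\rangle:F\in\Omega\cap J(q)(F_0+\delta\varphi+Z)\bigr\}.$$
Near $F_0$ the objective is strictly convex on these sets. The minimizer therefore exists, is unique and depends continuously on the parameters. Denote it by $F(q,\eta)$ when $\delta=0$. There is $\lambda\in\partial G(F(q,\eta))$ with
$$\lambda-\lambda_0-\eta e(q)\perp J(q)Z. \tag{A.5}$$

The point $F(q,\eta)+\delta J(q)\psi(F(q,\eta))$ is feasible for $\Psi(q,\eta,\delta)$ and lies in the leaf of $F(q,\eta)$. By (A.5) it is the minimizer. Therefore
$$\Psi(q,\eta,\delta)=\Psi(q,\eta,0)+\delta\Phi,\qquad\Phi=\langle\lambda-\lambda_0,J(q)\psi\rangle, \tag{A.6}$$
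where $\psi$ is any element of $\varphi+Q$ and $\lambda$ is any such subgradient.

The derivative $\partial_\eta\Psi$ is minus the value of $e(q)$ at the minimizer. It does not depend on $\delta$, since $e(q)$ vanishes on $E(q)^\perp$. Hence $\Phi=\Phi(q)$ does not depend on $\eta$.

*(iii) Differentiating in $q$.* Fix $\eta$. Take $q_n\to q_0$, $q_n\ne q_0$, and subgradients $\lambda_n$ as in (A.5). After passing to a subsequence, $\lambda_n\to\lambda_*$, and $\lambda_*$ is a valid choice at $(q_0,\eta)$. Write
$$F_n=F(q_n,\eta)=J(q_n)(F_0+z_n),\qquad F_*=F(q_0,\eta)=F_0+z_*,\qquad\psi=\psi(F_*).$$
For a small fixed $c>0$, the functional $\lambda_*$ is a subgradient at $F_*\pm c\psi$. Monotonicity of $\partial G$ gives
$$c\,|\langle\lambda_n-\lambda_*,\psi\rangle|\le\langle\lambda_n-\lambda_*,F_n-F_*\rangle.$$
Here $F_n-F_*=z_n-z_*+O(|q_n-q_0|)$. By (A.5), the restriction of $\lambda_n-\lambda_*$ to $Z$ is $O(|q_n-q_0|)$. Since $z_n\to z_*$ and $\lambda_n\to\lambda_*$, the right-hand side is $o(|q_n-q_0|)$. It follows from (A.6) that
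$$\frac{\Phi(q_n)-\Phi(q_0)}{q_n-q_0}\longrightarrow\langle\lambda_*-\lambda_0,J'\psi\rangle. \tag{A.7}$$

*(iv) Letting the tilt vanish.* The functional $\Delta=\lambda_*-\lambda_0-\eta e(q_0)$ vanishes on $Z$. For $\chi$ in a fixed small ball of $T(F_0)$, we have $\lambda_0\in\partial G(F_0+\chi)$ and $\langle e(q_0),\chi\rangle=0$. Monotonicity gives
$$\langle\Delta,\chi\rangle=\langle\lambda_*-\lambda_0,\chi\rangle\le\langle\lambda_*-\lambda_0,z_*\rangle=\eta\langle e(q_0),z_*\rangle.$$
Hence $\Delta=O(|\eta||z_*|)$ on $X(q_0)$. By (A.4), the limit in (A.7) equals
$$\eta\langle e(q_0),J'\psi\rangle+O(|\eta||z_*|).$$
Taking $\eta=0$ shows that $\Phi'(q_0)$ exists and is zero. As $\Phi$ does not depend on $\eta$, the last display vanishes for all small $\eta$. Divide by $\eta$ and let $\eta\to0$. Then $z_*\to0$ and $\psi\to\varphi$, so $\langle e(q_0),J'\varphi\rangle=0$. $\square$

#### A.2.6 Proposition 2

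*(i) Choice of the test space.* Choose $t_1\in I\cap\mathcal C$ that maximizes $\dim\mathcal E_k(t)$ over $I\cap\mathcal C$. By Lemma 1(ii), choose $F_1\in\mathcal S$ with $\pi(F_1)=(0,t_1)$. Take $\mathcal V$ so large that restriction to $\mathcal V$ is injective on $\mathcal E_k(t_1)$.

The restrictions of the generators of $\mathcal E_k(t)$, translated by $q$, are continuous at $(0,t_1)$. Their rank cannot drop nearby. By maximality, restriction is injective on the $q$-translate of $\mathcal E_k(t)$ for all $(q,t)$ in a neighborhood of $(0,t_1)$ in $\mathbb R\times I$ with $t\in\mathcal C$.

Take $\Omega$ so small that $\pi(\Omega)$ lies in that neighborhood. Then pass to a smaller ball on which $\dim M$ is constant. The common kernel of $\mathbf v(q,t)$ and $\mathbf v_t(q,t)$ varies continuously, so $\pi(\Omega)$ is open by (4). Let $I'$ be a nonempty open interval in $t(\Omega)$.

*(ii) Induction.* Fix $t_0\in I'\cap\mathcal C$. For $0\le j\le k$, let $E_j(q)\subseteq\mathcal V^*$ be the image of the $q$-translate of $\mathcal E_j(t_0)$. These are smooth families of subspaces.

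On $\{F\in\Omega:t(F)=t_0\}$, each of the dimensions $\dim(M(F)\cap E_j(R(F)))$ is upper semicontinuous. They are all locally constant at a point $F_0$ that minimizes their sum. We identify $E_j(R(F_0))$ with $\mathcal E_j=\mathcal E_j(t_0)$.

Lemmas 2 and 4 give $(a,b)\ne(0,0)$ and $e_0\in M(F_0)$ with $e_0\equiv au_{ty}+bu_{tt}$ modulo $\mathcal E_{-1}$. Suppose, for some $j<k$, that
$$e_j\in M(F_0),\qquad e_j\equiv\partial^j(au_{ty}+bu_{tt})\pmod{\mathcal E_{j-1}}.$$
Lemma 5, applied to the translates of $e_j$, gives $\partial e_j\in M(F_0)+\mathcal E_j$. Since $\partial\mathcal E_{j-1}\subseteq\mathcal E_j$, this produces $e_{j+1}$ with the corresponding properties.

The elements $e_0,\dots,e_k$ lie in a space of dimension at most $k$. Some $e_j$ is therefore in the span of its predecessors, and so $\partial^j(au_{ty}+bu_{tt})\in\mathcal E_{j-1}$. Differentiating $k-j$ times gives (10). $\square$

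#### A.2.7 Proposition 3

For each $t\in\mathcal D$, fix one identity (10). Put $\sigma_*(t)=-a/b$, with $\sigma_*(t)=+\infty$ if $b=0$. Suppose that $u(t,\cdot)$ is not two-piece for some $t\in\mathcal D$.

*(i) Regularity at a fixed $t$.* Integrate (10) $k$ times. This expresses $\sigma(a+b\sigma)\mu$ as a linear combination of a polynomial, of $w$, of $H(w)$, of a primitive of $\sigma^2\mu$, and of iterated primitives of these. In particular, it is a locally bounded function.

The function $\sigma$ is nondecreasing and at least $H'(\alpha)>0$. Let $J_-$ and $J_+$ be the interiors of $\{\sigma<\sigma_*(t)\}$ and $\{\sigma>\sigma_*(t)\}$. Each is empty or an unbounded interval.

On compact subsets of $J_\pm$, the factor $\sigma(a+b\sigma)$ is bounded away from zero. Hence $w$ is locally Lipschitz there, and $\sigma=H'(w)$. The integrated identity then gives $w\in C^\infty(J_\pm)$ by induction. Now (10) is an analytic ordinary differential equation for $u$ with nonzero leading coefficient, so $w$ is analytic on $J_\pm$.

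An atom $y_0$ of $\mu$ must satisfy $\sigma(y_0)=\sigma_*(t)$. In that case $J_-=(-\infty,y_0)$ and $J_+=(y_0,\infty)$. If there is no atom, $w$ is continuous and is constant on the complement of $J_-\cup J_+$. In either case, $w$ is nonconstant on $J_-$ or on $J_+$.

*(ii) Characteristics.* Let
$$O_t=\{w(y):y\in J_-\cup J_+,\ w'(y)>0\},$$
a nonempty open set of slopes. At such $y$, the maximizer in (3) is $s=w(y)$. Hence $\ell^*$ is analytic on $O_t$. Put
$$\Lambda=(\ell^*)',\qquad X_{t'}(s)=\Lambda(s)-t'H'(s),\qquad\omega=\Lambda'/H''.$$
Then $y=X_t(s)$, and
$$\omega(s)-t=\frac1{H''(s)\,w'(y)}>0. \tag{A.8}$$
The function $\omega$ is not constant on any interval. If it were equal to $\omega_0$ on one, then $y-(\omega_0-t)H'(w(y))$ would be constant on an interval, hence on all of $J_-$ or $J_+$. That is impossible because $w$ is bounded.

Let $t'<t$ and $s\in O_t$. The objective in (3) at $(t',X_{t'}(s))$ is the objective at $(t,X_t(s))$ plus
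$$\tilde s\mapsto(t-t')\bigl[\tilde sH'(s)-H(\tilde s)\bigr].$$
Its unique maximizer is therefore $s$, so $w(t',X_{t'}(s))=s$. In this coordinate,
$$\partial=\frac{1}{H''(s)(\omega(s)-t')}\,\frac d{ds}.$$
By induction on $i\ge1$, for smooth $f$ the expression $\partial^if(w)$ is a polynomial of degree at most $2i-1$ in $(\omega(s)-t')^{-1}$. Its coefficients depend only on $s$, and the coefficient of degree $2i-1$ is
$$(-1)^{i-1}(2i-3)!!\;\frac{f'(s)\,\omega'(s)^{i-1}}{H''(s)^i}. \tag{A.9}$$
Here $u_{ty}=\partial H(w)$ and $u_{tt}=\partial H_2(w)$, where $H_2'=(H')^2$. The function $u$ itself is affine in $t'$ at fixed $s$.

*(iii) The speed $\sigma_*$ is rational.* Write (10) at $t'\in\mathcal D$, $t'<t$, in the coordinate $s\in O_t$, and multiply it by $(\omega(s)-t')^{2k+1}$. Each generator becomes a polynomial in $t'$ whose coefficients belong to a fixed finite-dimensional space of functions of $s$. The coefficient vector of (10) thus lies in the kernel of a matrix with polynomial entries in $t'$. Outside a finite set of $t'$, this kernel consists of the values of polynomial kernel vectors.

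Take any polynomial kernel vector, and let $\tilde a(\cdot),\tilde b(\cdot)$ be its entries for $\partial^ku_{ty}$ and $\partial^ku_{tt}$. The corresponding polynomial identity holds for every real $t'$, so we may set $t'=\omega(s)$. Only the two coefficients (A.9) with $i=k+1$ survive. Since $H'\neq0$ and $\omega'$ has isolated zeros,
$$\tilde a(\omega(s))+\tilde b(\omega(s))H'(s)=0,\qquad s\in O_t.$$
Because (10) holds for infinitely many $t'<t$, some polynomial kernel vector has $(\tilde a,\tilde b)\not\equiv0$. The function $\omega$ takes infinitely many values, so $\tilde b\not\equiv0$. Let $r=-\tilde a/\tilde b$, in lowest terms. The last display shows that every polynomial kernel vector satisfies $\tilde a=-r\tilde b$ with this same $r$. We conclude that
$$r(\omega(s))=H'(s)\ \text{ on }O_t,\qquad\sigma_*(t')=r(t')\ \text{ for all but finitely many }t'\in\mathcal D,\ t'<t. \tag{A.10}$$
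In particular, $r$ is nonconstant.

*(iv) One side is constant.* Suppose that $w$ is analytic and nonconstant near $+\infty$. As $w'$ is integrable, there are $y_n\to\infty$ with $0<w'(y_n)\to0$. By (A.8) and (A.10),
$$r(\infty)=H'(\beta). \tag{A.11}$$
If $w$ is analytic and nonconstant near $-\infty$, then likewise $r(\infty)=H'(\alpha)$. By (i), exactly one of these cases occurs.

We treat the first. The second follows by the reflection $(y,s)\mapsto(-y,-s)$, since the argument uses only that $H$ is analytic with $H''>0$ and $H'\ne0$ near the interval of slopes.

Thus $J_+=(y_0,\infty)$ for a finite $y_0$, and $w=\alpha$ on $(-\infty,y_0)$. Moreover $w'>0$ on $J_+$. Indeed, a zero at $y_1$ would give $r(\infty)=H'(w(y_1))<H'(\beta)$ by (A.8) and (A.10). With $s_t=w(y_0+)$, we obtain
$$O_t=(s_t,\beta),\qquad\sigma_*(t)=\sigma(y_0)=\chi(s_t),\qquad\chi(s)=\frac{H(s)-H(\alpha)}{s-\alpha},$$
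where $\chi(\alpha)=H'(\alpha)$.

For $t'\in\mathcal D$ with $t'<t$, step (ii) shows that $w(t',\cdot)$ takes every value in $(s_t,\beta)$. The preceding analysis therefore applies at $t'$, with the same orientation. It gives $O_{t'}=(s_{t'},\beta)$ and $\sigma_*(t')=\chi(s_{t'})$. By step (ii), $s_{t'}$ is nondecreasing in $t'$.

*(v) Contradiction.* By (A.10), $r(t')=\chi(s_{t'})$ for all but finitely many $t'\in\mathcal D$ below $t$. Since $r$ is nonconstant, there are $t_1<t_2<t$ in $\mathcal D$ with $s_{t_1}<s_{t_2}$. For the same reason, the numbers $s_{t'}$ with $t'\in\mathcal D\cap(t_2,t)$ form an infinite subset of the compact interval $[s_{t_2},s_t]\subset O_{t_1}$.

For such $t'$, the function $w(t',\cdot)$ jumps from $\alpha$ to $s=s_{t'}$ at $X_{t'}(s)$. Both slopes are maximizers in (3) at that point. Equating their values gives $t'=\Theta(s)$, where
$$\Theta(s)=\frac{(s-\alpha)\Lambda(s)-\ell^*(s)+\ell^*(\alpha)}{(s-\alpha)H'(s)-H(s)+H(\alpha)}.$$
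The function $\Theta$ is analytic on the interval $O_{t_1}$. The equation $r\circ\Theta=\chi$ holds on a set with an accumulation point in that interval, and hence throughout it.

Let $s\uparrow\beta$. Then $X_t(s)\to\infty$, so $\Lambda(s)\to\infty$. The numerator of $\Theta$ has derivative $(s-\alpha)\Lambda'(s)$ with $\Lambda'>0$, so it also tends to infinity. The denominator stays positive and bounded. Thus $\Theta(s)\to\infty$, and
$$r(\infty)=\chi(\beta)<H'(\beta).$$
This contradicts (A.11). $\square$

#### A.2.8 Proof of Theorem 2

*(i) The orders $1$ and $\infty$.* For $p=1$, the worst-case expectation of $\ell(L-q)$ is $\mathbb E_F\ell(L-q)+\beta\varepsilon$. The upper bound follows from the Lipschitz constant of $\ell$. It is approached by moving mass $\delta$ a distance $\varepsilon/\delta$ to the right and letting $\delta\to0$. For $p=\infty$, the worst case is the shift by $\varepsilon$.

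In both cases $R=\mathrm{SR}_{\tilde\ell}$ for an admissible $\tilde\ell$. This functional is identified by $\tilde\ell(y-q)$ and elicited by $-\int_0^q\tilde\ell(y-z)\,dz$.

*(ii) Large radii.* Let $1<p<\infty$ and $\varepsilon\ge\varepsilon^{\rm crit}$. Proposition 1(ii) and Theorem 1 give $\operatorname{elic}(R)\le2$. Lemma 3(iii) gives equality.

*(iii) Small radii.* Let $1<p<\infty$ and $\varepsilon<\varepsilon^{\rm crit}$. Then $I=I_\varepsilon\cap(0,t^{\rm crit})$ is a nonempty open interval. If $R$ had a finite-dimensional elicitation, Propositions 2 and 3 would make $u(t,\cdot)$ two-piece for some $t\in I$. This contradicts Proposition 1(i). $\square$

### A.3 Proofs of results in Section 5

#### A.3.1 Proposition 4

We have $|\Delta^\top x|\le\|\Delta\|\|x\|_*$, with equality along a fixed direction. The image of the ball under $\xi\mapsto L_x$ is therefore the scalar ball of radius $\rho\|x\|_*$; see also Wu et al. (2022, Proposition 1). This gives the upper bounds.

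For the lower bounds, take linear coordinates on $\mathbb R^n$ whose first coordinate is $L_x$. Restrict an elicitation to products of $F\in\mathcal S$ with a fixed Gaussian law on the other coordinates. Integrating those coordinates out of $S$ and $V$ gives an elicitation of $R$ on $\mathcal S$ of the same dimension. Theorem 2 applies. $\square$

#### A.3.2 Proposition 5

The worst case of the mean is the mean plus $\varepsilon$. The case of the expectile with $p=1$ is step (i) of A.2.8, which does not use a density.

Conversely, let $R$ be the worst case of $\varrho$, and suppose that $R$ is elicitable. A real-valued coherent risk measure on $L^p$ is continuous, and hence Lipschitz by sublinearity. It follows that $R$ is $W_p$-Lipschitz and that $R-\varrho$ is bounded. In particular,
$$\varrho(L)=\lim_{n\to\infty}R(nL)/n.$$
Along a segment of laws, $R$ is continuous with convex level sets. Its values therefore lie between those at the endpoints. This property passes to the limit, so $\varrho$ has convex level sets.

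By Delbaen et al. (2016), a law-invariant coherent risk measure on $L^\infty$ with convex level sets is an expectile of level in $[\frac12,1)$ or the essential supremum. The latter is not $L^p$-continuous. By density, $\varrho$ is an expectile on $L^p$. If its level exceeds $\frac12$, Lemma 1(iii) forces $p=1$. $\square$

#### A.3.3 Proof of Theorem 3

Write $h(y)=\max_i(s_iy+b_i)$ with $0<s_1<\dots<s_d$ and $d\ge2$. Put $\beta=\tau/(1-\tau)$ and
$$h^t(y)=\max_i\{s_iy+b_i+tH(s_i)\},\qquad g^t(y)=\max_i\{\beta s_iy+\beta b_i+tH(\beta s_i)\}.$$

*(i) The envelope.* For the worst-case expectile, the role of $v(t,y-q)$ is played by
$$v(q,t;y)=\frac{\varepsilon^pt^{1-p}}p+\max\{h^t(y)-q,\ g^t(y)-\beta q\}.$$
This function is strictly convex in $t$. It has slopes in $[-\beta,-1]$ in $q$, and extreme slopes $s_1$ and $\beta s_d$ in $y$. The proof of Lemma 1 applies with
$$I_\varepsilon=\bigl(\varepsilon(\beta s_d)^{1-p'},\ \varepsilon s_1^{1-p'}\bigr).$$

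Since $H$ is strictly convex, three of the lines defining $h^t$ are concurrent for only finitely many $t$. Choose $t_1\in I_\varepsilon$ outside this finite set.

The difference $g^t-h^t$ is bounded above on left half-lines, and is affine and increasing for large $y$. Hence, for large $q_1$ and all $(q,t)$ in an open neighborhood $\mathcal O$ of $(q_1,t_1)$, the two branches cross at a single point $y_0$. This point lies to the right of all kinks of $h^t$ and $g^t$.

For small $\mathcal O$, all kinks of $v$ are affine functions of $(q,t)$, and $\partial_qy_0\ne0$. Any kink $y_1$ of $h^t$ satisfies $\partial_qy_1=0$ and $\partial_ty_1\ne0$. The function $v_t$ is a step function with a nonzero jump at each kink. Thus $v$ is smooth in $(q,t)\in\mathcal O$ as a tempered distribution, and:

- $v_q$ is a bounded function;
- $v_{tq}$ is a nonzero multiple of the Dirac measure at $y_0$;
- $v_{tt}$ has a nonzero atom at $y_1$.

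The proofs of Lemmas 3 and 4 use Lemma 1 and the local regularity of $\mathbf v$, but not its translation structure. They therefore apply on $\mathcal O$.

*(ii) The expectile.* Suppose that $(\Gamma,S,V)$ is a finite-dimensional elicitation on $\mathcal S$. The components of $V(\gamma,\cdot)$ are locally integrable. Among the $F\in\mathcal S$ with $\pi(F)\in\mathcal O$, choose $F_0$ for which the components of $V(\Gamma(F_0),\cdot)$ span a space of distributions of largest dimension.

Choose $\mathcal V\ni F_0$ so that restriction is injective on the span of these components and of $v,v_t,v_q,v_{tq},v_{tt}$ at $\pi(F_0)$. On a small ball $\Omega$ around $F_0$, the dimension of $M$ is then maximal at $F_0$. By Lemma 3(ii) it is constant near $F_0$.

Lemma 4 and injectivity show that $av_{tq}+bv_{tt}+cv_q$ is a locally integrable function for some $(a,b)\ne(0,0)$. The atom at $y_1$ forces $b=0$, and the atom at $y_0$ then forces $a=0$. This is a contradiction.

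*(iii) CVaR.* Let $\vartheta\in(0,1)$ be the level. Quantiles are bounded on the ball, so the minimax theorem applies to the Rockafellar–Uryasev formula. Together with Wasserstein duality, as in Bartl et al. (2020), it expresses the worst-case CVaR as $\min_{z,t}\mathbb E_Ff(z,t;X)$, where
$$f(z,t;y)=z+\frac{\varepsilon^pt^{1-p}/p+(h^t(y)-z)^+}{1-\vartheta}.$$
For $F\in\mathcal S$, the expectation is convex, differentiable and has compact sublevel sets in $\mathbb R\times(0,\infty)$. Strict convexity of $t^{1-p}$ makes the minimizing $t$ unique. The minimizing $z$ is then the unique $\vartheta$-quantile of $h^t(X)$.

The Bayes-risk score $e^{-q}\bigl(f(z,t;y)-q-1\bigr)$ of Frongillo and Kash (2021) elicits this minimizer together with the minimum value. The triple is identified by $(\partial_zf,\partial_tf,f-q)$. $\square$
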